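\documentclass[graybox]{svmult}

\usepackage{amsmath}
\usepackage{newtxtext}
\usepackage[varvw]{newtxmath}

\newtheorem{assumption}{Assumption}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fv}{\mathfrak{v}}
\newcommand{\bn}{\mathbf{n}}

\begin{document}

\title*{GMRES convergence of an overlapping impedance Schwarz method with cross
points for heterogeneous Helmholtz problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Overlapping impedance Schwarz method with cross points}
\institute{}
\maketitle

\abstract{
The ORAS algorithm for heterogeneous Helmholtz problems is written
in~\cite{PN} with extension operators, which affect the iterates when three
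subdomains overlap. Its convergence is proved there with the help of a coarse
space. We keep the same impedance subproblems, add neither absorption nor a
coarse space, and change the way the local solutions are combined.
GMRES then converges geometrically on every overlapping Lipschitz
decomposition, provided the global and local problems are well-posed.
We also obtain a rate at the continuous level, for shape-regular polyhedral
decompositions of a box, a Lipschitz leading coefficient and a merely bounded
wave speed. Let \(\delta\) be the overlap, \(\kappa\) the global stability
constant and \(\eta>0\). If \(\omega\delta\) is below a threshold depending
only on \(\eta\) and on local quantities, the residual is halved in
\(O((\kappa+\kappa^{1/3}(\omega\delta)^{-1/3})^{1+\eta})\) iterations.
This is \(O(\omega^{1+\eta})\) when \(\kappa=O(\omega)\) and both the subdomains
and the overlap scale with the wavelength.
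In contrast, ORAS can be singular, and in a three-dimensional finite volume
example with four subdomains it needs at least \(c/h\) GMRES iterations.
}

\section{Optimized Restricted Additive Schwarz method and triple overlaps}

\noindent
\textbf{Model problem.}
We use the notation of~\cite{PN}. The domain \(\Omega\subset\mathbb{R}^d\),
\(d\le3\), is bounded and Lipschitz, \(\omega>0\), and
\(\mu,\nu\in L^\infty(\Omega)\) are real with positive lower bounds.
For \(D\subset\Omega\) we set
\begin{align*}
 a_D(u,v)&:=(\mu\nabla u,\nabla v)_D-\omega^2(\nu u,v)_D
   -\imath\omega(u,v)_{\partial D\cap\partial\Omega},\\
 b_D(u,v)&:=a_D(u,v)-\imath\omega(u,v)_{\partial D\setminus\partial\Omega},
 \qquad
 \|u\|_D^2:=(\mu\nabla u,\nabla u)_D+\omega^2(\nu u,u)_D,
\end{align*}
where parentheses denote \(L^2\) products, linear in the first argument.
Given \(f\in L^2(\Omega)\) and \(g\in L^2(\partial\Omega)\), we look for
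\(u\in H^1(\Omega)\) with
\begin{equation}\label{eq:model}
 a_\Omega(u,v)=l_\Omega(v):=(f,v)_\Omega+(g,v)_{\partial\Omega},
 \qquad\forall v\in H^1(\Omega).
\end{equation}
The subdomains \(\Omega_1,\dots,\Omega_J\subset\Omega\) are Lipschitz. They
overlap, in the sense that there are Lipschitz functions \(\chi_j\ge0\) on
\(\overline\Omega\) that vanish on \(\Omega\setminus\Omega_j\) and sum to one.
We write \(\Gamma_j:=\partial\Omega_j\cap\Omega\) and \(b_j:=b_{\Omega_j}\), and
\(\bn_j\) is the outward normal of \(\Omega_j\).

\begin{assumption}\label{hyp:wp}
 There are \(\kappa,\kappa_{\rm loc}\ge1\) such that, for all \(u\) and \(j\),
 \[
  \|u\|_\Omega\le\kappa\sup_{v\ne0}\frac{|a_\Omega(u,v)|}{\|v\|_\Omega},
  \qquad
  \|u\|_{\Omega_j}\le\kappa_{\rm loc}\sup_{v\ne0}
  \frac{|b_j(u,v)|}{\|v\|_{\Omega_j}}.
 \]
\end{assumption}
This says only that the global and local problems are well-posed. It holds by
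unique continuation when \(\mu\) is Lipschitz.

\smallskip
\noindent
\textbf{One-level ORAS algorithm.}
Let \(E_j:H^1(\Omega_j)\to H^1(\Omega)\) be bounded extension operators.
The continuous version of ORAS~\cite{SGT} given in~\cite{PN} reads
\(u^{k+1}:=\sum_j\chi_ju_j^{k+1}\), where
\begin{equation}\label{eq:oras}
 b_j(u_j^{k+1},v)=b_j(u^k,v)+l_\Omega(E_jv)-a_\Omega(u^k,E_jv),
 \qquad\forall v\in H^1(\Omega_j).
\end{equation}
It maps the error \(e\) to \(\sum_j\chi_jR_je\), with
\(b_j(R_je,v)=b_j(e,v)-a_\Omega(e,E_jv)\).
It is observed in~\cite{PN} that the iterates depend on \(E_j\) when three
subdomains overlap. In that situation no general convergence theorem can hold,
even with Krylov acceleration.

\begin{proposition}\label{pr:singular}
 Let \(d=1\), \(\mu=\nu=1\) and \(\omega>0\). There are an interval
 \(\Omega\), three subdomains, and piecewise linear \(\chi_j\) and extensions
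 for which \(\sum_j\chi_jR_je=e\) has a solution \(e\ne0\).
\end{proposition}
\begin{proof}
 For \(b,s>0\) take \(b+s/\omega<c<L\), \(\Omega=(-L,L)\),
 \(\Omega_1=(-L,b)\), \(\Omega_2=(-c,c)\) and \(\Omega_3=(-b,L)\).
 On \([b,b+s/\omega]\), let \(\chi_3\) increase linearly from \(0\) to \(1\)
 and let \(E_1v\) decrease linearly from \(v(b)\) to \(0\).
 Define \(\chi_1\) and \(E_3\) by symmetry, and put
 \(e:=\chi_1\mathrm{e}^{-\imath\omega x}+\chi_3\mathrm{e}^{\imath\omega x}\).
 Outside \(\Omega_2\) the function \(e\) is an outgoing wave, so \(R_2e=0\).
 The definition of \(R_j\) gives \(R_1e=A\mathrm{e}^{-\imath\omega x}\) and
 \(R_3e=A\mathrm{e}^{\imath\omega x}\), with
 \[
  A=\frac{\imath}{2}\mathrm{e}^{2\imath\omega b}
  \Big(\frac{\mathrm{e}^{\imath s}}{s}
  +s\int_0^1y(1-y)\mathrm{e}^{\imath sy}\,\mathrm{d}y\Big).
 \]
 Here \(|A|\) tends to infinity as \(s\to0\) and is less than one at \(s=1\).
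 We choose \(s\) so that \(|A|=1\), and then \(b\) so that \(A=1\).
\end{proof}

Without overlap, the energy arguments of Lions and
Despr\'es~\cite{Lions,BD} cover arbitrary partitions but give no rate.
Geometric convergence with cross points is obtained in~\cite{CP} by means of a
global exchange operator.
With overlap, the analysis of~\cite{GSZ} covers general decompositions and
relies on absorption, while~\cite{GGGLSpml} uses perfectly matched layers.
For impedance conditions without absorption, \cite{GGGLS} derives sufficient
conditions in terms of impedance-to-impedance maps and studies them on strips;
see also~\cite{CGSY} for Maxwell's equations and the survey~\cite{GZ}.
We now modify~\eqref{eq:oras} so that an energy argument applies to every
overlapping decomposition.

\section{Averaged Schwarz method}

Let \(g_j^k\) be the impedance data used to compute \(u_j^{k+1}\).
Formally, the method is
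\begin{equation}\label{eq:formal}
 g_j^{k+1}(x)=g_j^k(x)+\sum_{l\,:\,x\in\Omega_l}
 \big((\mu\partial_{\bn_j}-\imath\omega)u_l^{k+1}(x)-g_j^k(x)\big),
 \qquad x\in\Gamma_j .
\end{equation}
At a fixed point, each subdomain receives the arithmetic mean of the impedance
traces of its neighbors. Normal derivatives of \(H^1\) solutions cannot be
restricted to parts of \(\Gamma_j\), so we define the method in a weak form
which carries the flux as an unknown. Discontinuous iterates were used
in~\cite{CCEW,Kimn}, and Schwarz methods acting on equilibrated fluxes appear
in~\cite{Mathew}.

\smallskip
\noindent
\textbf{Fields.}
A field is an element \(X=(X^\nabla,X^0,X^\partial,(X_j^+,X_j^-)_j)\) of
\[
 \mathcal{Y}:=L^2(\Omega)^d\times L^2(\Omega)\times L^2(\partial\Omega)
 \times\textstyle\prod_jL^2(\Gamma_j)^2 .
\]
In the squared norm of \(\mathcal{Y}\), the component \(X^\nabla\) has weight
\(1\), \(X^0\) has weight \(\omega^2\) and the others have weight \(\omega\).
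One should think of \(X_j^+\) as lying just inside \(\Omega_j\) and of
\(X_j^-\) as lying just outside. We set
\begin{align*}
 [X,Y]&:=(\mu X^\nabla,Y^\nabla)_\Omega-\omega^2(\nu X^0,Y^0)_\Omega
 -\imath\omega(X^\partial,Y^\partial)_{\partial\Omega}\\
 &\qquad-\imath\omega\textstyle\sum_j
 \big((X_j^+,Y_j^+)_{\Gamma_j}-(X_j^-,Y_j^-)_{\Gamma_j}\big).
\end{align*}
For \(u\in H^1(\Omega)\), the field \(\cJ u\) consists of \(\nabla u\), \(u\)
and the traces of \(u\).

The operator \(1_l\) multiplies \(X^\nabla\), \(X^0\) and \(X_j^\pm\),
\(j\ne l\), by the indicator of \(\Omega_l\), and \(X^\partial\) by that of
\(\partial\Omega_l\). It keeps \(X_l^+\) and sets \(X_l^-\) to zero.
The multiplicity \(n:=\sum_l1_l\) is a multiplier with values in
\(\{1,\dots,N\}\) for some \(N\). It equals
\(n_j(x):=\#\{l:x\in\Omega_l\}\) on \(X_j^-\), and \(n_j+1\) on \(X_j^+\).
For \(v\in H^1(\Omega_j)\), the field \(\cJ_jv:=1_j\cJ E_jv\) does not depend on
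\(E_j\). By construction,
\[
 [\cJ u,\cJ v]=a_\Omega(u,v),\qquad[\cJ_ju,\cJ_jv]=b_j(u,v).
\]

\smallskip
\noindent
\textbf{Domain decomposition algorithm.}
Given \(X\in\mathcal{Y}\), we solve the local problems
\begin{equation}\label{eq:local}
 b_j(u_j,v)=[X,\cJ_jv]\quad\forall v\in H^1(\Omega_j),
 \qquad\text{and set}\quad
 \cA X:=\textstyle\sum_j(1_jX-\cJ_ju_j).
\end{equation}
Applying \(\cA\) thus takes one impedance solve per subdomain and one exchange
between neighbors. The operator \(\cA\) is bounded, vanishes on
\(\cJ H^1(\Omega)\), and takes its values in
\[
 \cZ:=\{X\in\mathcal{Y}:[X,\cJ v]=0\ \ \forall v\in H^1(\Omega)\}.
\]
By Assumption~\ref{hyp:wp}, \(\mathcal{Y}=\cJ H^1(\Omega)\oplus\cZ\).
The field \(X_{(0)}:=(0,-f/(\omega^2\nu),\imath g/\omega,0)\) satisfies
\([X_{(0)},\cJ v]=l_\Omega(v)\). If \(u\) solves~\eqref{eq:model}, then
\(Z=X_{(0)}-\cJ u\) solves
\begin{equation}\label{eq:system}
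 Z\in\cZ,\qquad\cA Z=\cA X_{(0)} .
\end{equation}
The method is GMRES applied to~\eqref{eq:system}, in the norm of
\(\mathcal{Y}\) and starting from zero.

The underlying fixed point iteration, of which~\eqref{eq:formal} is the strong
form, is \(X_{(k+1)}=X_{(k)}-\cA X_{(k)}\). It preserves
\([X,\cJ v]=l_\Omega(v)\). The right-hand side in~\eqref{eq:local} therefore
equals \(l_\Omega(E_jv)-[(1-1_j)X,\cJ E_jv]\) for every choice of \(E_j\).
Moreover \(X_{(k+1)}=\cJ\sum_l\chi_lu_l\) wherever \(n=1\).
Suppose that no three subdomains overlap, that the interfaces are at positive
distance from each other, and that the extensions are supported close to the
subdomains. Then, after the first step, the local solutions obey exactly the
ORAS recursion~\eqref{eq:oras}.

\smallskip
\noindent
\textbf{Resolvent equation.}
For \(U=(u_j)_j\) and \(V=(v_j)_j\) in \(\mathbb{H}:=\prod_jH^1(\Omega_j)\), we
define a mean and a covariance by
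\[
 \av U:=n^{-1}\textstyle\sum_j\cJ_ju_j,\qquad
 \fv(U,V):=\textstyle\sum_jb_j(u_j,v_j)-[n\av U,\av V].
\]
For \(u\in H^1(\Omega)\) we write \(\underline u:=(u|_{\Omega_j})_j\). The form
\(\fv\) vanishes when either argument is of this type.
Let \(-\lambda\notin\{1,\dots,N\}\). Eliminating \(X\) from~\eqref{eq:local}
shows that \((\lambda+\cA)X=F\) holds, with local solutions \(U\), if and only
if \(X=(F+n\av U)/(\lambda+n)\) and
\begin{equation}\label{eq:res}
 \fv(U,V)+\Big[\frac{\lambda n}{\lambda+n}\av U,\av V\Big]
 =\Big[\frac{n}{\lambda+n}F,\av V\Big],\qquad\forall V\in\mathbb{H}.
\end{equation}
For \(\lambda\ge0\) and a nonempty index set \(I\), let
\(Q_I:=\sum_I|u_l|^2-|\sum_Iu_l|^2/(\lambda+|I|)\ge0\).
The usual formula for updating a variance gives, for \(j\notin I\),
\begin{equation}\label{eq:update}
 Q_{I\cup\{j\}}-Q_I=\frac{\lambda+|I|}{\lambda+|I|+1}
 \Big|u_j-\frac{\sum_Iu_l}{\lambda+|I|}\Big|^2 .
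\end{equation}
Because of this identity, the interface terms in~\eqref{eq:res} dissipate
energy however many subdomains overlap.

\begin{lemma}\label{lem:green}
 Let \(\lambda\ge0\), \(U\in\mathbb{H}\) and \(X:=n\av U/(\lambda+n)\).
 For all \(\sigma\in H^1(\Omega)^d\),
 \[
  (\sigma,X^\nabla)_\Omega+(\nabla\cdot\sigma,X^0)_\Omega
  -(\sigma\cdot\bn,X^\partial)_{\partial\Omega}
  =\textstyle\sum_j(\theta_j\,\sigma\cdot\bn_j,u_j-X_j^-)_{\Gamma_j}.
 \]
 The weights \(0<\theta_j\le1\) do not depend on \(U\), and equal
 \(1/(\lambda+n_j+1)\) away from the other interfaces.
 If \(u_j=X_j^-\) on every \(\Gamma_j\), then \(X\in\cJ H^1(\Omega)\).
\end{lemma}
\begin{proof}
 The function \(X^0\) is a finite sum of \(H^1\) functions multiplied by
 indicators of sets of finite perimeter. Its derivative consists of
 \(X^\nabla\) and of jumps across the \(\Gamma_j\), and its trace on
 \(\partial\Omega\) is \(X^\partial\).
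 At almost every point of \(\bigcup_j\Gamma_j\), the interfaces through that
 point share the same tangent plane, the same \(n_j\) and the same value
 \(X^-=X_j^-\). Among them, let \(I\) collect those whose subdomain lies on a
 given side of the plane. The trace of \(X^0\) from that side is
 \(X^-+\sum_{j\in I}(u_j-X^-)/(\lambda+n_j+|I|)\).
 Both claims follow from the Gauss--Green formula.
\end{proof}

\begin{theorem}\label{th:general}
 Under Assumption~\ref{hyp:wp}, the spectrum of \(\cA\) on \(\cZ\) does not meet
 \((-\infty,0]\). Consequently~\eqref{eq:system} has a unique solution, and
 GMRES converges to it geometrically.
 The same holds for Lagrange finite elements on any mesh resolving the
 subdomains, if the discrete global and local problems are well-posed.
\end{theorem}
\begin{proof}
 Let \(\lambda\ge0\), let \(U\) solve~\eqref{eq:res} with \(F=0\), and let
 \(X\) be the associated field. We take \(V=U\) and keep the imaginary part.
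 The volume terms are real, the term on \(\partial\Omega\) is an integral of
 \(-\omega Q_I\), and the term on \(\Gamma_j\) is an integral of
 \(-\omega(Q_{I\cup\{j\}}-Q_I)\).
 By~\eqref{eq:update}, \(u_j=X_j^-\) on \(\Gamma_j\).
 Lemma~\ref{lem:green} gives \(X=\cJ e\) for some \(e\in H^1(\Omega)\), and
 then \(U=\underline e\) by~\eqref{eq:local}.
 Since \(\cJ H^1(\Omega)\cap\cZ=\{0\}\), the operator \(\lambda+\cA\) is
 injective on \(\cZ\).

 If \(\lambda>0\), then \(X=-\cA X/\lambda\) lies in \(\cZ\), so \(U=0\).
 The gradient part of the form in~\eqref{eq:res} controls
 \(\sum_j\|\nabla u_j\|_{L^2}^2\), and the other parts are compact. By the
 Fredholm alternative, \eqref{eq:res} is solvable for every \(F\in\cZ\), and
 \(X=(F-\cA X)/\lambda\) lies in \(\cZ\).

 If \(\lambda=0\) and \(F\in\cZ\), both sides of~\eqref{eq:res} vanish for
 \(V=\underline v\). It is thus enough to solve~\eqref{eq:res} on the
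 complementary space \(\{U:\sum_l\chi_lu_l=0\}\), where we have just proved
 uniqueness. On this space
 \(\nabla u_j=\sum_l\chi_l(\nabla u_j-\nabla u_l)-\sum_lu_l\nabla\chi_l\), so
 \(\fv\) satisfies a G{\aa}rding inequality and a solution exists.
 We then subtract from \(X\) its component in \(\cJ H^1(\Omega)\).

 The origin therefore lies in the unbounded component of the resolvent set.
 By Runge's theorem, \(1/\xi\) is a uniform limit of polynomials near the
 spectrum. Hence some polynomial \(q\) with \(q(0)=1\) satisfies
 \(\|q(\cA)\|\le1/2\) on \(\cZ\), and its powers give the geometric convergence.
 In the finite element case, \(e\) is piecewise polynomial and in
 \(H^1(\Omega)\), hence in the finite element space, and existence follows from
 uniqueness.
\end{proof}

\section{Convergence rate for small overlap}

\noindent
\textbf{Geometric setting.}
We now consider subdomains obtained by adding a layer of width \(\delta\) to a
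non-overlapping partition. Cross points and non-convex subdomains are allowed.

\begin{assumption}\label{hyp:geo}
 Let \(d\in\{2,3\}\). The following hold with a constant \(C_0\).
 \begin{enumerate}
 \item \(\Omega\) is a convex polytope. It has a conforming triangulation by
 simplices with diameter at most \(C_0/\omega\) and inradius at least
 \(1/(C_0\omega)\). The sets \(D_1,\dots,D_J\) partition \(\Omega\) and are
 unions of simplices.
 \item \(\Omega_j\) lies between the \(\delta\)-neighborhood and the
 \(C_0\delta\)-neighborhood of \(D_j\) in \(\Omega\). It coincides with the
 former at distance more than \(C_0\delta\) from the ridges, that is, the
 \((d-2)\)-dimensional faces of the triangulation. The Lipschitz character of
 \(\omega\Omega_j\) at unit scale is bounded in terms of \(C_0\).
 \item \(C_0^{-1}\le\mu,\nu\le C_0\) and \(|\nabla\mu|\le C_0\omega\).
 \item If \(z\in H^1(\Omega)\), \(\nabla\cdot(\mu\nabla z)\in L^2(\Omega)\) and
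 \(\mu\partial_\bn z=\imath\omega z\) on \(\partial\Omega\), then\\
 \(\|\nabla^2z\|_{L^2}\le
 C_0(\|\nabla\cdot(\mu\nabla z)\|_{L^2}+\omega\|z\|_\Omega)\).
 \end{enumerate}
\end{assumption}
The triangulation only serves to describe the geometry. On a box, the last item
follows from the others by lifting the Neumann data face by face and reflecting
evenly. No regularity of \(\nu\) is required.

We rescale lengths so that \(\omega=1\), and fix \(0<\varepsilon<\pi/8\).
In the proofs of this section, constants depend only on \(C_0\) and
\(\varepsilon\), and \(\delta\) is smaller than such a constant.
We write \(\|U\|^2:=\sum_j\|u_j\|_{H^1(\Omega_j)}^2\), and \(\|\cdot\|_0\) for
the norm of \(L^2(\Omega)\). Local functions are extended to \(\mathbb{R}^d\) by
Stein's operator when needed.

Let \(O\) be the \(C_0\delta\)-neighborhood of
\(\Omega\cap\bigcup_j\partial D_j\), which contains all the overlaps.
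Let \(W_\rho\) be the \(\rho\)-neighborhood of the ridges, and
\(\Gamma:=\partial\Omega\cup\bigcup_j\Gamma_j\). Then
\begin{equation}\label{eq:trace}
 \|v\|_{L^2(\Gamma)}^2+\delta^{-1}\|v\|_{L^2(O)}^2\le C\|v\|_{L^2}\|v\|_{H^1},
 \qquad
 \|v\|_{L^2(\Gamma\cap W_\rho)}\le C\rho^{1/4}\|v\|_{H^1}.
\end{equation}
The first bound is the multiplicative trace inequality, integrated across the
layer as in~\cite{DW}. The second holds because traces are locally in \(L^4\),
and \(\Gamma\cap W_\rho\) has measure \(O(\rho)\) in each unit ball.

To each face shared by \(D_j\) and \(D_l\) we attach a \emph{slab}: we remove a
border of width \(C\delta\) from the face and thicken the rest by \(\delta\) on
both sides. The slab is covered by \(\Omega_j\) and \(\Omega_l\) only, and its
two flat sides lie in \(\Gamma_j\) and \(\Gamma_l\). The remaining part of the
interfaces, as well as \(\partial\Omega\cap O\), lies in \(W_{C\delta}\).

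\smallskip
\noindent
\textbf{Covariance form.}
Let \(w_j(U):=u_j-\av U_j^-\), so that
\(\av U_j^+-\av U_j^-=w_j(U)/(n_j+1)\).
By~\eqref{eq:update} we have \(\fv=\fg-\fh-\imath\fs\), where the Hermitian
forms \(\fg,\fh,\fs\) are given on the diagonal by
\begin{gather*}
 \fg(U):=\sum_j\int_{\Omega_j}\mu|\nabla u_j-\av U^\nabla|^2,\qquad
 \fh(U):=\sum_j\int_{\Omega_j}\nu|u_j-\av U^0|^2,\\
 \fs(U):=\sum_j\int_{\partial\Omega_j\cap\partial\Omega}|u_j-\av U^\partial|^2
 +\sum_j\int_{\Gamma_j}\frac{n_j}{n_j+1}|w_j(U)|^2 .
\end{gather*}
The seminorm \(|U|_*^2:=\fg(U)+\fs(U)\) measures how much the local functions
disagree.

\begin{lemma}\label{lem:glue}
 For every \(U\in\mathbb{H}\) there is \(u\in H^1(\Omega)\) with
 \(\|U-\underline u\|\le C\delta^{-1/4}|U|_*\).
 Moreover \(\fh(U)\le C\delta^{1/2}|U|_*^2\).
\end{lemma}
\begin{proof}
 Let \((\nabla u,u)\) be the \(L^2\) projection of \((\av U^\nabla,\av U^0)\)
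 onto pairs of this form. The remainder is \((\sigma,\nabla\cdot\sigma)\) with
 \(\sigma\in H_0(\operatorname{div},\Omega)\), and its norm \(r\) satisfies
 \(r^2=(\sigma,\av U^\nabla)+(\nabla\cdot\sigma,\av U^0)\).
 We can write \(\sigma=\sigma_1+\operatorname{curl}\psi\) with
 \(\sigma_1,\psi\in H^1_0\) and
 \[
  \|\sigma_1\|_0+\delta^{1/2}\|\sigma_1\|_{H^1}
  +\delta^{-1/2}\|\psi\|_0+\|\psi\|_{H^1}\le Cr .
 \]
 Indeed, a partition of unity reduces this to the intersection of \(\Omega\)
 with a unit ball centered in \(\Omega\). On this convex set, every field in
 \(H_0(\operatorname{div})\) is the sum of an \(H^1_0\) field and the curl of an
 \(H^1_0\) potential, with uniform bounds~\cite{CM}.
 We contract the potential towards an interior point by a factor
 \(1-C\delta^{1/2}\), mollify it at scale \(\delta^{1/2}\), and move the curl of
 the result into \(\sigma_1\).

 By Lemma~\ref{lem:green} and~\eqref{eq:trace}, the contribution of
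 \(\sigma_1\) to \(r^2\) is at most \(C\delta^{-1/4}r\,\fs(U)^{1/2}\).
 Choose the \(\chi_j\) with \(|\nabla\chi_j|\le C/\delta\), and put
 \(G:=\sum_j\chi_j\nabla u_j\). Then \(\|G-\av U^\nabla\|_0\le C\fg(U)^{1/2}\),
 and \(\operatorname{curl}G=\sum_j\nabla\chi_j\times(\nabla u_j-\av U^\nabla)\)
 is supported in \(O\). As \(\|\psi\|_{L^2(O)}\le C\delta^{3/4}r\), the
 contribution of \(\operatorname{curl}\psi\) is at most
 \(C\delta^{-1/4}r\,\fg(U)^{1/2}\). Hence \(r\le C\delta^{-1/4}|U|_*\).

 This bounds \(\nabla(u_j-u)\) on \(\Omega_j\), and \(u_j-u\) on
 \(\Omega_j\setminus O\). The missing terms are absorbed, since
 \(\sum_j\|u_j-u\|^2_{L^2(O\cap\Omega_j)}\le C\delta\|U-\underline u\|^2\).
 The same inequality bounds \(\fh(U)=\fh(U-\underline u)\).
\end{proof}

\smallskip
\noindent
\textbf{Normal form of the resolvent equation.}
With a small \(t_0>0\) fixed in Lemma~\ref{lem:origin}, we take \(\lambda\ne0\)
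in one of the sets
\begin{align*}
 \Lambda_0&:=\{|\lambda|\le t_0,\
 -\pi+\varepsilon\le\arg\lambda\le\pi/2-\varepsilon\}
 \cup\{|\lambda|\le t_0\delta^{1/2}\},\\
 \Lambda_1&:=\{|\arg\lambda|\le\pi/2-\varepsilon\}\cup\{|\lambda|\ge4N\}.
\end{align*}
We set \(\zeta:=1/\lambda\), \(t:=\min(1,|\lambda|)\) and
\(\gamma:=1+(n-1)/(1+n\zeta)\), so that \(|\gamma-1|\le Ct\).
After multiplication by \(1+\zeta\), equation~\eqref{eq:res} becomes
\begin{equation}\label{eq:f}
 \ff(U,V):=(1+\zeta)\fv(U,V)+[\gamma\av U,\av V]=\ell(V),
 \qquad\forall V\in\mathbb{H},
\end{equation}
with \(\ell(V)=\zeta[\gamma F,\av V]\). We study~\eqref{eq:f} for an arbitrary
bounded \(\ell\), with dual norm \(\|\ell\|\).
Let \(\mathfrak{a}(U,V)\) be \([\av U,\av V]\) without its interface terms, and
let \(\mathfrak{t}(U,V):=\sum_j(\av U_j^+,\av V_j^+)_{\Gamma_j}\).

\begin{lemma}\label{lem:normal}
 For \(\lambda\in\Lambda_0\cup\Lambda_1\),
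 \[
  \ff=\mathfrak{a}-\imath(\tfrac12+\zeta)\fs
  -\frac{\imath}{1+2\zeta}\mathfrak{t}+(1+\zeta)(\fg-\fh)
  +((\gamma-1)\mu\av\cdot^\nabla,\av\cdot^\nabla)_{O\cap\Omega}+\mathfrak{r},
 \]
 where
 \(|\mathfrak{r}(U,V)|\le
 C\delta^{1/4}(|U|_*\|V\|+\|U\||V|_*+t\|U\|\|V\|)\).
\end{lemma}
\begin{proof}
 On the flat sides of the slabs, \(\gamma-1\) equals \(1/(1+2\zeta)\) on the
 component \(+\) and \(0\) on the component \(-\). By~\eqref{eq:trace}, the
 other terms containing \(\gamma-1\), apart from the gradient term, can be put
 in \(\mathfrak{r}\). So can the part of \(\mathfrak{t}/(1+2\zeta)\) carried by
 \(W_{C\delta}\). It remains to show that
 \[
  \textstyle\sum_j\big((\av U_j^+,\av V_j^+)_{\Gamma_j}
  -(\av U_j^-,\av V_j^-)_{\Gamma_j}\big)+\frac12\fs(U,V)
 \]
 obeys the bound on \(\mathfrak{r}\).
 In \(W_{C\delta}\), each term is a product of a factor controlled by \(\fs\)
 and a trace, and~\eqref{eq:trace} applies.
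 On a slab put \(m:=(u_j+u_l)/2\) and \(w:=u_j-u_l\), and define \(m',w'\) from
 \(V\) in the same way. The integrand is
 \(\frac12(w\overline{m'}+m\overline{w'})\) on the side in \(\Gamma_j\), and its
 opposite on the side in \(\Gamma_l\). The sum over the two sides is thus the
 integral over the slab of the normal derivative of this quantity.
 On the union of the slabs, the \(L^2\) norms of \(\nabla w\), \(w\),
 \(\nabla m\) and \(m\) are bounded by \(C\) times \(|U|_*\),
 \(\delta^{1/2}|U|_*\), \(\|U\|\) and \(\delta^{1/2}\|U\|\), respectively.
\end{proof}

Let \(\mathsf{L}z:=-\nabla\cdot(\mu\nabla z)-\nu z\). If \(z\in H^2(\Omega)\)
and \(\mu\partial_\bn z=\imath z\) on \(\partial\Omega\), then
Lemmas~\ref{lem:green} and~\ref{lem:normal} give
\begin{equation}\label{eq:consistency}
 \ff(\underline z,V)=(\mathsf{L}z,\av V^0)+\Phi_z(V)
 +O\big(\|z\|_{H^1}(\delta^{1/4}|V|_*+t\|V\|)\big),
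\end{equation}
where \(\Phi_z(V):=\sum_j(\theta_j\mu\partial_{\bn_j}z,w_j(V))_{\Gamma_j}\).
Here \(\theta_j=1/2\) on the flat sides, and
\(|\Phi_z(V)|\le C\|z\|_{H^2}|V|_*\).

\smallskip
\noindent
\textbf{Estimates near the origin.}
For a constant \(K\ge1+C_0\), we set
\[
 \ff^+(U,V):=\ff(U,V)+K(\av U^0,\av V^0),\qquad
 \cN(U)^2:=\|U\|^2+t^{-1}|U|_*^2 .
\]

\begin{lemma}\label{lem:origin}
 There are \(K\), \(t_0\) and \(0<c_1\le t_0\) such that, for
 \(\lambda\in\Lambda_0\) and \(U\in\mathbb{H}\),
 \begin{equation}\label{eq:infsup}
  \cN(U)\le C\sup_{V\ne0}|\ff^+(U,V)|/\cN(V).
 \end{equation}
 If in addition \(|\lambda|\le c_1/\kappa\), every solution of~\eqref{eq:f}
 satisfies \(\|U\|\le C\kappa\|\ell\|\).
\end{lemma}
\begin{proof}
 By Lemma~\ref{lem:glue} and~\eqref{eq:trace},
 \begin{align*}
  \ff^+(U,U)&=\zeta\fg(U)-\imath\zeta\fs(U)
  +\|\mu^{1/2}\av U^\nabla\|_0^2+K\|\av U^0\|_0^2\\
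  &\qquad+O\big(\|\av U^0\|_0\|U\|+(t+\delta^{1/2})\cN(U)^2\big),
 \end{align*}
 uniformly in \(K\). In the first part of \(\Lambda_0\), the numbers \(1\),
 \(\zeta\) and \(-\imath\zeta\) lie in a sector of opening \(\pi-\varepsilon\).
 The modulus of the first line is then at least
 \(c\cN(U)^2+cK\|\av U^0\|_0^2\). This gives~\eqref{eq:infsup} for \(K\) large
 and \(t_0\) small.
 If \(t\le t_0\delta^{1/2}\), take \(u\) from Lemma~\ref{lem:glue} and test with
 \(V=\underline u+\mathrm{e}^{\imath\phi}(U-\underline u)\).
 This multiplies \(\zeta(\fg-\imath\fs)(U)\) by \(\mathrm{e}^{-\imath\phi}\),
 and we choose \(\phi\) to make the product nonnegative. The other terms change
 by at most \(Ct_0^{1/2}\cN(U)^2\), because
 \(\|V-U\|\le Ct_0^{1/2}\cN(U)\). So~\eqref{eq:infsup} holds again.

 Now let \(U\) solve~\eqref{eq:f}, and let \(z\) solve the coercive problem
 \((\mathsf{L}+K)z=K\av U^0\), \(\mu\partial_\bn z=\imath z\).
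 Then \(\|z\|_{H^2}\le C\|\av U^0\|_0\), and~\eqref{eq:consistency} gives
 \begin{equation}\label{eq:first}
  \ff^+(U-\underline z,V)=\ell(V)-\Phi_z(V)
  +O\big(\|\av U^0\|_0(\delta^{1/4}|V|_*+t\|V\|)\big).
 \end{equation}
 By~\eqref{eq:infsup},
 \(\cN(U-\underline z)\le C(\|\ell\|+t^{1/2}\|\av U^0\|_0)\), so that
 \[
  \|U\|\le C(\|\ell\|+\|\av U^0\|_0),\qquad
  |U|_*\le C(\|\ell\|+t\|\av U^0\|_0).
 \]
 We finish with the duality argument of Schatz~\cite{Schatz}.
 Let \(y\) solve \(\mathsf{L}y=\overline{\av U^0}\),
 \(\mu\partial_\bn y=\imath y\), so that
 \(\|y\|_{H^2}\le C\kappa\|\av U^0\|_0\).
 The symmetry \(\ff(U,V)=\ff(\overline V,\overline U)\) shows that
 \(|\ff(\underline y,\overline U)|\le C\|\ell\|\|y\|_{H^1}\).
 Then~\eqref{eq:consistency} yields
 \[
  \|\av U^0\|_0\le C\kappa(\|\ell\|+|U|_*+t\|U\|)
  \le C\kappa(\|\ell\|+t\|\av U^0\|_0).
 \]
 The last term is absorbed when \(t\kappa\le c_1\).
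\end{proof}

\smallskip
\noindent
\textbf{Estimates in a sector.}
For \(\lambda\in\Lambda_1\), the first three terms in Lemma~\ref{lem:normal} are
dissipative. The two gradient terms carried by the overlap need not be. They
are measured by
\[
 \mathcal{E}:=\|\av U^\nabla\|_{L^2(O\cap\Omega)}+t^{-1}\fg(U)^{1/2},
\]
and the key point is that \(\mathcal{E}\) remains small as \(\lambda\to0\).

\begin{lemma}\label{lem:layer}
 There is \(\alpha\in(0,1/8)\), depending only on \(C_0\), such that every
 solution of~\eqref{eq:f} with \(\lambda\in\Lambda_1\) satisfies
 \(\mathcal{E}\le C(\delta^\alpha\|U\|+t^{-1}\|\ell\|)\).
\end{lemma}
\begin{proof}
 Let \(\mathfrak{n}(U,V):=\sum_j(\mu\nabla u_j,\nabla v_j)_{\Omega_j}
 +(u_j,v_j)_{\Omega_j}\). This form is coercive on \(\mathbb{H}\), and bounded
 on \(\prod_jH^{1+s}(\Omega_j)\times\prod_jH^{1-s}(\Omega_j)\) for
 \(|s|\le1/4\). By \v{S}ne\u{\i}berg's theorem~\cite{Sneiberg}, an operator
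 that is bounded on a complex interpolation scale and invertible at an interior
 point is invertible nearby, with uniform bounds. Hence \(\mathfrak{n}\) remains
 uniformly invertible for some \(s\in(0,1/4]\) depending only on \(C_0\).
 We take \(\alpha:=s/40\).

 \emph{Case \(t\ge\delta^{s/4}\).} On \(\Lambda_1\) we have
 \(\operatorname{Re}(1+\zeta)\ge3/4\) and \(\operatorname{Re}\gamma\ge1\), so
 the form
 \[
  \mathfrak{p}(U,V):=(1+\zeta)\fg(U,V)+(\gamma\mu\av U^\nabla,\av V^\nabla)
  +\textstyle\sum_j(u_j,v_j)_{\Omega_j}
 \]
 is uniformly coercive. The difference \(\mathfrak{p}-\ff\) involves only
 values and traces. The solution \(Y\) of
 \(\mathfrak{n}(Y,\cdot)=(\mathfrak{p}-\ff)(U,\cdot)\) therefore has
 \(H^{1+s}\) norm at most \(Ct^{-1}\|U\|\). The \(L^2\) norm of its gradient on
 the layer \(O\) is then at most \(C\delta^st^{-1}\|U\|\).
 Now \(\mathfrak{p}(U-Y,V)=\ell(V)+(\mathfrak{n}-\mathfrak{p})(Y,V)\), and the
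 last term is an integral of gradients over \(O\) with coefficients
 \(O(t^{-1})\). Hence \(\|U-Y\|\le C(\|\ell\|+\delta^st^{-2}\|U\|)\), and
 \(\mathcal{E}\le C(\delta^st^{-3}\|U\|+t^{-1}\|\ell\|)\), which is enough.

 \emph{Case \(t<\delta^{s/4}\).} Here \(\lambda\in\Lambda_0\). We take \(z\) as
 in~\eqref{eq:first} and construct a corrector that cancels \(\Phi_z\).
 Put \(\rho:=(\delta+t)^{2/5}\), so that
 \[
  (\delta+t)^{1/2}/\rho=\rho^{1/4}\le C\delta^\alpha .
 \]
 Let \(\sigma_\rho\) be the mollification at scale \(\rho\) of an \(H^1\)
 extension of \(\mu\nabla z\).
 Let \(\bn_j^\rho\) be a bounded vector field, with Lipschitz constant
 \(C/\rho\), that equals the outward normal of \(D_j\) on each slab of \(D_j\)
 outside \(W_\rho\). Such a field exists because these pieces are \(c\rho\)
 apart. Define \(Y\) by \(y_j:=-\frac\imath2\sigma_\rho\cdot\bn_j^\rho\).
 From~\eqref{eq:trace},
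 \[
  \|Y\|\le C\rho^{-1}\|U\|,\qquad
  \fg(Y)^{1/2}\le C\delta^{1/2}\rho^{-1}\|U\|,\qquad|Y|_*\le C\|U\| .
 \]
 On the flat sides outside \(W_\rho\) we have
 \(w_j(Y)=-\imath\sigma_\rho\cdot\bn_j\). Moreover
 \(\|\mu\nabla z-\sigma_\rho\|_{L^2(\Gamma)}\le C\rho^{1/2}\|U\|\).
 Using~\eqref{eq:trace} inside \(W_\rho\), we get
 \[
  |\Phi_z(V)-\imath\fs(Y,V)|\le C\rho^{1/4}\|U\||V|_* .
 \]
 We also have \(\lambda\ff^+(Y,V)=\fv(Y,V)+O(t\|Y\|\|V\|)\).
 Subtracting this from~\eqref{eq:first}, we find that
 \(U':=U-\underline z-\lambda Y\) satisfies
 \[
  |\ff^+(U',V)|\le\|\ell\|\|V\|
  +C\|U\|\big(\rho^{1/4}|V|_*+t\rho^{-1}\|V\|\big).
 \]
 By~\eqref{eq:infsup}, \(\cN(U')\le C(\|\ell\|+t^{1/2}\rho^{1/4}\|U\|)\).
 Since \(\fg(\underline z)=0\),
 \[
  \mathcal{E}\le C\big(\delta^{1/2}\|z\|_{H^2}+t\|Y\|+\fg(Y)^{1/2}
  +t^{-1/2}\cN(U')\big)\le C\big(\rho^{1/4}\|U\|+t^{-1/2}\|\ell\|\big),
 \]
 which completes the proof.
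\end{proof}

The next estimate is the overlapping analogue of the energy argument
in~\cite{BD}. It involves neither \(\kappa\) nor the number of subdomains.

\begin{lemma}\label{lem:sector}
 There is \(c_2>0\) such that, if \(\kappa_{\rm loc}\delta^\alpha\le c_2\),
 every solution of~\eqref{eq:f} with \(\lambda\in\Lambda_1\) satisfies
 \(\|U\|\le C\kappa_{\rm loc}^2t^{-1}\|\ell\|\).
\end{lemma}
\begin{proof}
 Put \(\mathcal{B}^2:=t^{-2}\fs(U)+\mathfrak{t}(U,U)
 +\|\av U^\partial\|^2_{L^2(\partial\Omega)}\).
 On \(\Lambda_1\) we have \(\operatorname{Re}(\frac12+\zeta)\ge c/t\) and
 \(\operatorname{Re}\,(1+2\zeta)^{-1}\ge ct\).
 The imaginary part of Lemma~\ref{lem:normal} with \(V=U\), together with the
 bound on \(\fh\), gives
 \[
  t\mathcal{B}^2\le C\big(\|\ell\|\|U\|+t\mathcal{E}^2
  +\delta^{1/4}(t^{-1}|U|_*^2+t\|U\|^2)\big).
 \]
 Since \(t^{-2}|U|_*^2\le\mathcal{E}^2+\mathcal{B}^2\), it follows that
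 \(\mathcal{B}^2\le C(t^{-1}\|\ell\|\|U\|+\mathcal{E}^2+\delta^{1/4}\|U\|^2)\).
 On the other hand,
 \[
  \textstyle\sum_jb_j(u_j,v_j)=\ell(V)-\zeta\fv(U,V)+[(n-\gamma)\av U,\av V],
 \]
 and \(n-\gamma\) vanishes where \(n=1\). The right-hand side is therefore at
 most \(C(\|\ell\|+\mathcal{E}+\mathcal{B}+\delta^{1/2}\|U\|)\|V\|\).
 Local stability and Lemma~\ref{lem:layer} now give
 \[
  \|U\|\le C\kappa_{\rm loc}\big(\delta^\alpha\|U\|
  +(t^{-1}\|\ell\|\|U\|)^{1/2}+t^{-1}\|\ell\|\big),
 \]
 and Young's inequality concludes.
\end{proof}

\smallskip
\noindent
\textbf{Iteration count.}
We return to the original units for the main result.

\begin{theorem}\label{th:rate}
 Let Assumptions~\ref{hyp:wp} and~\ref{hyp:geo} hold, and let \(\eta>0\).
 There are \(c,C,m>0\), depending only on \(C_0\) and \(\eta\), with the
 following property. If \(\omega\delta\le c\,\kappa_{\rm loc}^{-m}\), then some
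 polynomial \(q\) with \(q(0)=1\) and
 \[
  \deg q\le k_*:=C\big(\kappa+\kappa^{1/3}(\omega\delta)^{-1/3}\big)^{1+\eta}
 \]
 satisfies \(\|q(\cA)\|\le1/2\) on \(\cZ\). In particular, GMRES applied
 to~\eqref{eq:system} at least halves the residual every \(k_*\) iterations.
\end{theorem}
\begin{proof}
 Let \(\omega=1\) and \(m:=1/\alpha\). Put \(r_1:=c_1/\kappa\),
 \(r_0:=\min(r_1/8,t_0\delta^{1/2})\) and
 \[
  \mathcal{K}:=\{r_0\le|\xi|\le r_1,\
  -\tfrac\pi2-\varepsilon\le\arg\xi\le\varepsilon\}
  \cup\{r_1\le|\xi|\le4N,\ |\arg\xi|\le\tfrac\pi2+\varepsilon\}.
 \]
 If \(\xi\ne0\) is not interior to \(\mathcal{K}\), then Lemma~\ref{lem:origin}
 or Lemma~\ref{lem:sector} applies to \(\lambda=-\xi\). By the symmetry of
 \(\ff\), the a priori bound also gives solvability of~\eqref{eq:f}.
 The point \(\xi=0\) is covered by Theorem~\ref{th:general}.
 So the spectrum of \(\cA\) on \(\cZ\) lies inside \(\mathcal{K}\).
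 On \(\partial\mathcal{K}\), the resolvent is bounded by
 \(C(\kappa_{\rm loc}^2r_0^{-2}+\kappa r_0^{-1})\le Cr_0^{-3}\).

 Let \(G\) be the Green function of \(\mathbb{C}\setminus\mathcal{K}\) with pole
 at infinity. We have \(G\ge\log2\) on \(|\xi|=8N\).
 Put \(\beta_1:=\pi/(\pi-2\varepsilon)\). On the set \(r_1<|\xi|<8N\),
 \(|\arg(-\xi)|<\pi/2-\varepsilon\), we compare \(G\) with the harmonic function
 \[
  \big(|\xi|^{\beta_1}-(r_1^2/|\xi|)^{\beta_1}\big)\cos(\beta_1\arg(-\xi)),
 \]
 and obtain \(G(-2r_1)\ge cr_1^{\beta_1}\).
 Harnack's inequality carries this bound to the arc \(|\xi|=r_1/2\),
 \(2\varepsilon\le\arg\xi\le3\pi/2-2\varepsilon\).
 We repeat the comparison in this wider sector, between the radii \(r_0\) and
 \(r_1/2\), with \(\beta_0:=\pi/(3\pi/2-4\varepsilon)\).
 Harnack's inequality at scale \(r_0\) then gives
 \[
  G(0)\ge c\,r_1^{\beta_1}(r_0/r_1)^{\beta_0}.
 \]

 The Faber polynomials \(F_k\) of a Jordan region whose boundary has total
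 rotation \(\Theta\) are bounded by \(\Theta/\pi\) on the
 region~\cite[Ch.~I, \S6]{Gaier}. For \(\mathcal{K}\), the rotation \(\Theta\)
 is bounded by an absolute constant. Let \(\varphi\) be the exterior conformal
 map. The maximum principle applied to \(F_k-\varphi^k\) gives
 \(|F_k(0)|\ge\mathrm{e}^{kG(0)}-C\).
 By Cauchy's formula on \(\partial\mathcal{K}\), the polynomial
 \(q:=F_k/F_k(0)\) satisfies \(\|q(\cA)\|\le1/2\) as soon as
 \(k\ge C\log(1/r_0)/G(0)\).

 Finally, \(\beta_1\to1\) and \(\beta_0\to2/3\) as \(\varepsilon\to0\), while
 \(r_0^{-2/3}\le r_1^{-1/3}r_0^{-2/3}\le C(\kappa+\kappa^{1/3}\delta^{-1/3})\).
 It remains to choose \(\varepsilon\) small in terms of \(\eta\).
\end{proof}

\smallskip
\noindent
\textbf{Frequency ramp.}
The experiments in~\cite{PN} increase \(\omega\) and \(J\) together, with
subdomains of fixed size in wavelengths. In this regime the condition of
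Theorem~\ref{th:rate} does not depend on the frequency.

\begin{corollary}\label{co:ramp}
 Let Assumption~\ref{hyp:geo} hold, with
 \(\omega\operatorname{diam}\Omega_j\le C_0\) for all \(j\), and let \(\eta>0\).
 There is \(\delta_0>0\), depending only on \(C_0\) and \(\eta\), such that the
 conclusion of Theorem~\ref{th:rate} holds whenever
 \(\omega\delta\le\delta_0\). For a fixed such value of \(\omega\delta\), the
 count is \(O(\kappa^{1+\eta})\), uniformly in \(\omega\) and \(J\).
\end{corollary}
\begin{proof}
 As \(\mu\) is Lipschitz, Assumption~\ref{hyp:wp} holds, and it suffices to
 bound \(\kappa_{\rm loc}\) in terms of \(C_0\).
 If this failed, we would find, with \(\omega=1\), a sequence of subdomains,
 coefficients and normalized functions whose residuals tend to zero.
 Taking imaginary parts, their boundary traces tend to zero in \(L^2\).
 Up to translations and along a subsequence, the uniformly Lipschitz subdomains
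 converge, \(\mu\) converges uniformly, \(\nu\) converges weakly-\(*\), and the
 extended functions converge weakly in \(H^1\).
 The limit solves the homogeneous equation with zero Cauchy data, so it
 vanishes by unique continuation. G{\aa}rding's inequality then contradicts the
 normalization.
\end{proof}

When \(\kappa=O(\omega)\), as for a homogeneous medium in a fixed convex
domain~\cite{CF}, the count is \(O(\omega^{1+\eta})\). This is close to what any
one-level method can achieve in this regime: each iteration enlarges the
support of the iterate by \(O(1/\omega)\), so order \(\omega\) iterations are
needed to cross \(\Omega\). For a fixed frequency and a fixed partition, the
count is \(O(\delta^{-1/3-\eta})\) as \(\delta\to0\).

Three limitations should be noted. The threshold on \(\omega\delta\) has not
been optimized, and the exponent \(m\) given by the proof is large.
The rate is proved at the continuous level only. Finally, both theorems concern
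GMRES, and we do not claim that the plain iteration~\eqref{eq:formal} converges.

\section{Discrete illustration}

Proposition~\ref{pr:singular} uses a tuned geometry. We end with an example
showing that ORAS also deteriorates on a standard decomposition, with no tuning.
Gander and Kwok~\cite{GK} found in two dimensions that discrete cross points can
make optimized Schwarz iterations diverge. In three dimensions the resulting
eigenvalues are no longer a few outliers that GMRES can remove.

We divide \((-1,1)^2\times(0,1)\) into cubes of side \(h=1/M\).
For a union \(D\) of columns of cubes, let \(L_D\) be the Laplacian of the face
adjacency graph, and let the diagonal matrix \(N_D\) count the vertical faces of
each cube that lie on \(\partial D\). Then
\[
 B_D:=L_D-\omega^2h^2\mathrm{I}-\imath\omega hN_D
\]
is the seven-point finite volume matrix with impedance conditions on the
vertical sides and Neumann conditions on the top and bottom.
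The sets \(D_j\) are the four quadrants times \((0,1)\), and \(\Omega_j\) is
obtained from \(D_j\) by adding one layer of neighbors in the graph.
The matrices \(B_\Omega\) and \(B_{\Omega_j}\) are invertible, since a null
vector vanishes along the vertical sides and then layer by layer.
The ORAS preconditioner \(P\) restricts a vector to each \(\Omega_j\), applies
\(B_{\Omega_j}^{-1}\) and keeps the values in \(D_j\).

\begin{theorem}\label{th:oras}
 Fix \(\omega>0\). There are \(a,c,C>0\) such that, for all small \(h\), every
 point of \([-a,a]\) is within \(Ch\) of a nonzero eigenvalue of \(PB_\Omega\).
 For some right-hand side, GMRES for the left-preconditioned system, in the
 Euclidean norm and starting from zero, needs more than \(c/h\) iterations to
 halve the residual.
\end{theorem}
\begin{proof}
 Consider vectors that are odd in \(x_1\) and \(x_2\) and proportional to
 \(\cos(i\pi x_3)\), with \(0\le i<M\). These subspaces are invariant and
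 mutually orthogonal. We identify each of them with functions on one
 \(M\times M\) quadrant, and regard
 \[
  \sigma:=4\sin^2(i\pi h/2)-\omega^2h^2,\qquad p:=-\imath\omega h
 \]
 as free parameters. Let \(S\) restrict to the row and to the column adjacent to
 the axes, so that the corner cell is taken twice, and let \(\Delta:=S^TS\).
 The global and local matrices become
 \[
  A=L_{\rm quad}+\sigma+2\Delta+O(p),\qquad
  \begin{pmatrix}A-\Delta&-S^T\\-S&T\end{pmatrix},
 \]
 where \(T\) consists of two copies of \(L_{\rm path}+1+\sigma+O(p)\).
 Here \(L_{\rm quad}\) and \(L_{\rm path}\) are the graph Laplacians of the
 quadrant and of a path with \(M\) vertices, and \(O(p)\) stands for \(p\) times
 a bounded real diagonal matrix.
 An odd vector \(r\) takes the values \(-Sr\) on the added layer.
 Eliminating this layer gives
 \(P=(A-\Delta-\mathsf{W})^{-1}(\mathrm{I}-\mathsf{W})\), with
 \(\mathsf{W}:=S^TT^{-1}S\). So \(\xi\) is an eigenvalue when
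 \[
  \mathcal{P}(\sigma,p,\xi):=\mathrm{I}-\mathsf{W}
  -\xi\big(\mathrm{I}-(\Delta+\mathsf{W})A^{-1}\big)
 \]
 is singular. This matrix is analytic and bounded, uniformly in \(M\), near
 \((\frac12,0,0)\).

 We compute at that point, up to errors \(O(2^{-M})\).
 Let \(y:=(1,\frac12,\frac14,\dots)\) and \(r:=S^T(y,y)\).
 One checks that \(T(y,y)=Sr\), hence \(\mathsf{W}r=r\).
 The other eigenvalues of the symmetric matrix \(\mathsf{W}\) are at most
 \(2/3\), because \(T\ge3/2\) and \(SS^T\) has only one eigenvalue above \(1\).
 Next, \(r^T\partial_\sigma\mathcal{P}r=2|y|^2=8/3\).
 The vector \(r\) equals \(2\) at the corner, and \(|r|^2=14/3\).
 From \(A\ge\frac12+2\Delta\) and the Cauchy--Schwarz inequality,
 \[
  -r^T\partial_\xi\mathcal{P}r=|r|^2-r^T(\Delta+\mathrm{I})A^{-1}r
  \ge\tfrac{14}3-\big(\tfrac{136}{15}\cdot\tfrac{52}{45}\big)^{1/2}>1 .
 \]
 We take the Schur complement of \(\mathcal{P}\) onto the span of \(r\) and
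 apply the implicit function theorem. This gives an eigenvalue
 \(\xi(\sigma,p)\), analytic and bounded on a neighborhood of \((\frac12,0)\)
 that does not depend on \(M\). It is real for real arguments, and satisfies
 \(\xi(\frac12,0)=O(2^{-M})\) and \(|\partial_\sigma\xi|\ge c\).
 Thus \(\xi(\cdot,0)\) covers a fixed interval \([-a,a]\). The first claim
 follows, since \(p=O(h)\) and the values of \(\sigma\) are \(O(h)\) apart.

 Let \(q\) have degree at most \(k\) and satisfy \(q(0)=1\).
 Put \(Q(x):=q(ax)(1-x^2)^k\), and let \(|Q|\) reach its maximum
 \(Q_*\ge1\) over \([-1,1]\) at \(x_0\).
 We have \(|q(ax)|\le(4/3)^kQ_*\) on \([-\frac12,\frac12]\).
 Bernstein's growth lemma then gives \(|q(ax)|\le5^kQ_*\) on \([-1,1]\), so that
 \(1-x_0^2\ge1/5\).
 The same lemma bounds \(|Q|\) by \(CQ_*\) on a disc of radius \(c/k\) around
 \(x_0\). By Cauchy's estimate, an eigenvalue \(\xi\) within \(Ch\) of \(ax_0\)
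 satisfies
 \[
  |q(\xi)|\ge(1-Ckh)(1+Ch)^{-k}\ge2/3
 \]
 when \(kh\) is small enough.
 The eigenvalues \(\xi_i\) constructed above have orthogonal eigenvectors.
 As in~\cite{GG}, the minimax theorem provides weights \(w_i\ge0\) with sum one
 such that \(\sum_iw_i|q(\xi_i)|^2\ge4/9\) for all such \(q\).
 We choose the right-hand side so that the initial residual has components
 \(w_i^{1/2}\) along the normalized eigenvectors.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BD}
Benamou, J.-D., Despr\'es, B.: A domain decomposition method for the Helmholtz
equation and related optimal control problems.
J. Comput. Phys. \textbf{136}, 68--82 (1997)

\bibitem{CCEW}
Cai, X.-C., Casarin, M.A., Elliott, F.W., Widlund, O.B.: Overlapping Schwarz
algorithms for solving Helmholtz's equation.
Contemp. Math. \textbf{218}, 391--399 (1998)

\bibitem{CGSY}
Cen, L., Gong, S., Spence, E.A., Yu, Y.: Convergence of parallel overlapping
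domain decomposition methods with impedance boundary conditions for
time-harmonic Maxwell equations in heterogeneous media. arXiv:2606.04982 (2026)

\bibitem{CP}
Claeys, X., Parolin, E.: Robust treatment of cross-points in optimized Schwarz
methods. Numer. Math. \textbf{151}, 405--442 (2022)

\bibitem{CM}
Costabel, M., McIntosh, A.: On Bogovski\u{\i} and regularized Poincar\'e
integral operators for de Rham complexes on Lipschitz domains.
Math. Z. \textbf{265}, 297--320 (2010)

\bibitem{CF}
Cummings, P., Feng, X.: Sharp regularity coefficient estimates for
complex-valued acoustic and elastic Helmholtz equations.
Math. Models Methods Appl. Sci. \textbf{16}, 139--160 (2006)

\bibitem{DW}
Dryja, M., Widlund, O.B.: Domain decomposition algorithms with small overlap.
SIAM J. Sci. Comput. \textbf{15}, 604--620 (1994)

\bibitem{Gaier}
Gaier, D.: Lectures on Complex Approximation. Birkh\"auser, Boston (1987)

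\bibitem{GGGLSpml}
Galkowski, J., Gong, S., Graham, I.G., Lafontaine, D., Spence, E.A.:
Convergence of overlapping domain decomposition methods with PML transmission
conditions applied to nontrapping Helmholtz problems. arXiv:2404.02156 (2024)

\bibitem{GK}
Gander, M.J., Kwok, F.: Best Robin parameters for optimized Schwarz methods at
cross points. SIAM J. Sci. Comput. \textbf{34}, A1849--A1879 (2012)

\bibitem{GZ}
Gander, M.J., Zhang, H.: Schwarz methods by domain truncation.
Acta Numer. \textbf{31}, 1--134 (2022)

\bibitem{GGGLS}
Gong, S., Gander, M.J., Graham, I.G., Lafontaine, D., Spence, E.A.: Convergence
of parallel overlapping domain decomposition methods for the Helmholtz equation.
Numer. Math. \textbf{152}, 259--306 (2022)

\bibitem{GSZ}
Graham, I.G., Spence, E.A., Zou, J.: Domain decomposition with local impedance
conditions for the Helmholtz equation with absorption.
SIAM J. Numer. Anal. \textbf{58}, 2515--2543 (2020)

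\bibitem{GG}
Greenbaum, A., Gurvits, L.: Max-min properties of matrix factor norms.
SIAM J. Sci. Comput. \textbf{15}, 348--358 (1994)

\bibitem{Kimn}
Kimn, J.-H.: A convergence theory for an overlapping Schwarz algorithm using
discontinuous iterates. Numer. Math. \textbf{100}, 117--139 (2005)

\bibitem{Lions}
Lions, P.-L.: On the Schwarz alternating method III: a variant for
nonoverlapping subdomains. In: Third International Symposium on Domain
Decomposition Methods for Partial Differential Equations, pp. 202--223.
SIAM, Philadelphia (1990)

\bibitem{Mathew}
Mathew, T.P.: Schwarz alternating and iterative refinement methods for mixed
formulations of elliptic problems, part II: convergence theory.
Numer. Math. \textbf{65}, 469--492 (1993)

\bibitem{PN}
Parolin, E., Nataf, F.: Coarse spaces using extended generalized eigenproblems
for heterogeneous Helmholtz problems. arXiv:2512.01002 (2025)

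\bibitem{Schatz}
Schatz, A.H.: An observation concerning Ritz--Galerkin methods with indefinite
bilinear forms. Math. Comp. \textbf{28}, 959--962 (1974)

\bibitem{Sneiberg}
\v{S}ne\u{\i}berg, I.Ja.: Spectral properties of linear operators in
interpolation families of Banach spaces.
Mat. Issled. \textbf{9}, 214--229 (1974)

\bibitem{SGT}
St-Cyr, A., Gander, M.J., Thomas, S.J.: Optimized multiplicative, additive, and
restricted additive Schwarz preconditioning.
SIAM J. Sci. Comput. \textbf{29}, 2402--2425 (2007)

\end{thebibliography}

\end{document}
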